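# Vertex nomination between Gaussian weighted graphs: a sharp trade-off between seeds and embedding dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two graphs and $K$ seed vertices, the algorithm of Zheng, Lyzinski, Priebe and Tang embeds both graphs into $\mathbb R^d$, aligns the seeds by orthogonal Procrustes, and ranks candidates by solving a quadratic program. Their theory takes $d$ to be the rank of the mean matrix. We ask how much can be gained from a larger dimension, more seeds, or a better alignment. We consider two graphs on $n$ vertices whose edge weights are Gaussian, with a constant mean and a fixed correlation $0<|\rho|<1$, and we assume $d\le K\le n^{1-\epsilon}$. We show that the algorithm, with any fixed penalty, has vanishing mean normalized rank if and only if $Kd^2/n^2\to\infty$. It therefore needs $K\gg n^{2/3}$ seeds, whichever dimension is used. The lower bound holds for every score computed from the retained eigenvalues and the embedded rows of the query, the candidate and the seeds, even if arbitrary offsets are added to the candidates' scores. When $Kd^2/n^2$ has a positive finite limit, we find the limiting error of the algorithm and that of the best such score without offsets. We also find the sharp constant at which the algorithm begins to rank the true match first.

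## 1 Introduction

Two networks often describe the same individuals under different labels. Vertex nomination takes a query vertex in the first network and orders the vertices of the second, with the aim of placing the query's counterpart near the top. Usually a few pairs, the seeds, are known in advance. Existing methods either match neighbourhoods of the seeds (Patsolic et al., 2020) or compare spectral embeddings of the two graphs (Agterberg et al., 2020).

Zheng et al. (2020) follow the second approach. They prove that correlated generalized random dot product graphs have uniformly close embeddings when the dimension $d$ equals the rank of the mean matrix. For a block model, their Proposition 1 then locates the block of the counterpart, but not the counterpart within its block. A natural remedy is to keep more eigenvectors, because the noise matrices are correlated and their eigenvectors differ from vertex to vertex. In their Bing data the median normalized rank does fall as $d$ increases from 2 to 5. However, the additional eigenvectors also have to be aligned, and this costs seeds.

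Earlier work does not determine this cost. For correlated Gaussian matrices without seeds, Ganassali et al. (2019) show that sorting the leading eigenvector tolerates noise of order only $n^{-7/6}$. Fan et al. (2019) tolerate noise of order $1/\log n$ by using all pairs of eigenvectors. Qi et al. (2025) match seeded embeddings without edge correlation, using the differences between latent positions. Taing and Levin (2026) study how a misspecified dimension affects estimation from a single graph. Procrustes matching has also been studied for Gaussian point clouds with an unknown transformation; see Niu et al. (2026) and arXiv:2612.35029. There the points are independent samples with a prescribed correlation. Here they are rows of eigenvector matrices, and their dependence has to be derived.

The current paper determines the cost for a single block with Gaussian edge weights. The governing quantity is
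$$t_n=Kd^2/n^2 .$$
Assume $d\le K\le n^{1-\epsilon}$, the first inequality being the condition under which Zheng et al. use Procrustes. Their algorithm is then consistent exactly when $t_n\to\infty$. Replacing the alignment by any other rule trained on the embedded seeds, or changing the penalty, cannot give consistency for bounded $t_n$. By comparison, $O(\log n)$ seeds suffice if the edge weights to the seeds are used directly (Ding et al., 2021).

The proof shows that the eigenvectors near a spectral edge are almost uniformly oriented within their span, and that they remain so after the seeds are observed. Several of the tools are known. Mean overlaps between eigenvectors of correlated matrices were computed by Bun et al. (2018), and bulk overlaps were bounded by Cipolloni et al. (2024); we prove the edge estimates that we need. The combination of concentration and integration by parts on the orthogonal group comes from the theory of matrix integrals at high temperature (Collins et al., 2009). We treat the quadratic program through the cyclical monotonicity of optimal transport.

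## 2 Methodology

Both graphs have vertex set $\{1,\dots,n\}$, and $S$ is a fixed set of $K$ seeds. Every procedure below sees a vertex only through its embedded row. We may therefore label the graphs so that the true correspondence is the identity. Queries $x$ and candidates $v$ range over the $n-K$ non-seed vertices.

We write $\mathrm{rk}(x)$ for the position of the true match in the list for $x$, with ties broken at random. The mean normalized rank, MNR, is the average of $(\mathrm{rk}(x)-1)/(n-K-1)$ over queries and tie-breaking. A random list has MNR equal to $1/2$.

### 2.1 Adjacency spectral embedding

For $k=1,2$, the columns of $\hat X_k\in\mathbb R^{n\times d}$ are $|\lambda|^{1/2}u$, where $(\lambda,u)$ ranges over the $d$ eigenpairs of the adjacency matrix $A_k$ of largest modulus. We call these eigenvalues *retained*. The leading eigenvector is taken with positive sum, and the other signs are chosen at random.

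### 2.2 Orthogonal Procrustes and quadratic program

The algorithm of Zheng et al. chooses an orthogonal $W$ minimizing $\|(\hat X_1)_SW-(\hat X_2)_S\|_F$, and sets
$$c_{xv}=\|W^\top(\hat X_1)_x-(\hat X_2)_v\|.$$
Once the seeds are assigned to each other, it minimizes
$$\sum_{x,v}c_{xv}D_{xv}+\lambda\|D\|_F^2$$
over nonnegative matrices whose rows and columns sum to $n$, where $\lambda>0$ is the penalty. Candidates are listed by decreasing $\hat D_{xv}$. The optimality conditions give multipliers $\alpha,\beta$ with
$$\hat D_{xv}=(2\lambda)^{-1}[\alpha_x+\beta_v-c_{xv}]_+ ;\tag{1}$$
see Blondel et al. (2018). We call this procedure *the algorithm*.

### 2.3 Seed-trained scores

**Definition 1.** A *seed-trained score* is any measurable function $\phi(x,v)$ of the rows $(\hat X_1)_x$ and $(\hat X_2)_v$, the seed rows $(\hat X_1)_S$ and $(\hat X_2)_S$, and the retained eigenvalues with their signs. Candidates are listed by decreasing score.

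The function may depend on $n$ and on the model parameters, and it need not be efficiently computable. The class includes $-c_{xv}$, as well as least squares, canonical correlation and nonlinear alignments fitted to the seeds. By (1), the quadratic program only adds an offset $\beta_v$ to $-c_{xv}$ and then creates ties. These offsets depend on all the rows, so our lower bound will allow arbitrary offsets.

## 3 Theoretical Results

We first specify the generative model. We then state the lower bound and the exact performance of the algorithm, and we end with the approximation behind the lower bound.

**Definition 2** ($\rho$-correlated Gaussian weighted graphs). Fix $p>0$ and $0<|\rho|<1$. Let $A_k=p\mathbf 1\mathbf 1^\top+Z_k$, where $Z_1,Z_2$ are symmetric. The pairs $(Z_1(i,j),Z_2(i,j))$, $i\le j$, are independent centred Gaussian pairs with correlation $\rho$. Their variance is 1 off the diagonal and 2 on it.

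This is the Gaussian counterpart of a correlated random dot product graph with one block. Put
$$a=\frac{1+6\rho^2+\rho^4}{(1-\rho^2)^3}-1>0,\qquad b=\frac{4\rho(1+\rho^2)}{(1-\rho^2)^3}.$$
Let $y,y_0,y_1,z_0,z_1$ be standard normal variables, independent except that $(y,y_1)$ is a Gaussian pair with correlation $\rho$. For $\mu\ge0$ define
$$\mathcal E(\mu)=\mathbb P\Big(\mu z_0-\frac{(y-\rho y_0)^2}{2(1-\rho^2)}>\mu^2+\mu z_1-\frac{(y-\rho y_1)^2}{2(1-\rho^2)}\Big)>0 .$$
Throughout, $\epsilon>0$ is fixed, and "with high probability" means with probability tending to one.

**Theorem 1.** *Under Definition 2, suppose that $1\le d\le K\le n^{1-\epsilon}$ and $t_n\to t<\infty$. Let $\phi$ be any sequence of seed-trained scores.*

1. *The lists given by $\phi$ satisfy*
$$\mathrm{MNR}\ge\mathcal E\big(\sqrt{(a^2+b^2)t}\big)-o_p(1).$$
*The score (B.1) in Appendix B attains this bound.*
2. *There is a constant $C=C(\rho,t)$ such that, for each fixed $u\in(0,1)$, the following holds with high probability. Simultaneously for all $\beta\in\mathbb R^n$, at most $Cu^{1/3}(n-K)$ queries $x$ satisfy*
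$$\#\{v:\phi(x,v)+\beta_v\ge\phi(x,x)+\beta_x\}\le u(n-K).\tag{2}$$

At $t=0$ the bound is $\mathcal E(0)=\pi^{-1}\arccos(|\rho|/\sqrt{2-\rho^2})$, which is already attained with $d=1$. Thus the additional columns give no asymptotic gain to seed-trained scores until $Kd^2$ is of order $n^2$. In part 2 the offsets may be chosen with knowledge of both graphs and of the true correspondence.

We now turn to the algorithm. Let $G_1,G_2$ be independent $K\times d$ standard Gaussian matrices, let $\|\cdot\|_*$ denote the nuclear norm, and put
$$\gamma_n=\frac{(\mathbb E\|G_1^\top G_2\|_*)^2}{Kd^3},\qquad \mu_n=a\sqrt{\gamma_nt_n}.$$
For $K\ge d$, the number $\gamma_n$ lies between a positive constant and 1. By the quarter-circle law it tends to $64/(9\pi^2)$ when $d\to\infty$ and $K/d\to\infty$. We write $\bar\Phi$ for the standard normal tail.

**Theorem 2.** *Under Definition 2, suppose that $n^{1/2+\epsilon}\le d\le K\le n^{1-\epsilon}$ and $\lambda\ge n^{-1/5}$. Then the algorithm satisfies*
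$$\mathrm{MNR}=\bar\Phi(\mu_n/\sqrt2)+o_p(1).$$
*The fraction of queries whose true match is ranked first tends in probability to 1 if $\liminf\mu_n^2/\log n>2$, and to 0 if $\limsup\mu_n^2/\log n<2$.*

**Corollary 1.** *Under Definition 2, let $d\le K\le n^{1-\epsilon}$ and fix $\lambda>0$. The MNR of the algorithm tends to zero in probability if and only if $Kd^2/n^2\to\infty$. In particular this requires $K/n^{2/3}\to\infty$.*

*Proof.* If $t_n\to\infty$, then $d\ge n^{1/2+\epsilon/2}$ eventually, and Theorem 2 applies. Otherwise $t_n$ converges along a subsequence. Take $\phi=-c$ and the offsets in (1). The rank of the true match, averaged over tie-breaking, is at least half the count in (2). Part 2 of Theorem 1 with a small $u$ then keeps the MNR bounded away from zero. $\square$

Together the theorems show how far the method can be improved within this class. The scale $Kd^2\asymp n^2$ cannot be changed. The squared signal carried by the additional columns can be raised from $\gamma_na^2t$ to $(a^2+b^2)t$, and no seed-trained score raises it further. The factor $\gamma_n$ is lost by forcing the alignment to be orthogonal. The term $b^2$ is lost by ignoring the signs of the eigenvalues. For weak correlation the second loss is large, since $a^2\sim81\rho^4$ while $b^2\sim16\rho^2$.

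### 3.1 What the seeds reveal about a new vertex

Let $N=n-1$, $e=n^{-1/2}\mathbf 1$ and $\tau^2=1-\rho^2$. With respect to $\mathbb Re\oplus e^\perp$, write
$$A_k=\begin{pmatrix}\theta_k&Y_k^\top\\ Y_k&\sqrt NH_k\end{pmatrix}.$$
The pairs $(\theta_1,\theta_2)$, $(Y_1,Y_2)$ and $(H_1,H_2)$ are independent. Each $H_k$ is a GOE matrix on $e^\perp$ with limiting spectrum $[-2,2]$.

Let $T_k$ be the plane rotation taking $e$ to the direction of $e+Y_k/\theta_k$. Define the *decoupled pair* by
$$\tilde A_k=T_k(\theta_k\oplus\sqrt NH_k)T_k^\top .$$
Lemma 1 in Appendix A shows that events of vanishing probability for the decoupled pair also have vanishing probability for $(A_1,A_2)$. Both theorems are statements about such events, so from now on we embed $\tilde A_1$ and $\tilde A_2$.

Let $U,V$ contain the $q=d-1$ eigenvectors of $H_1,H_2$ of largest modulus. Let $J_1,J_2$ be the diagonal matrices of the signs of their eigenvalues. With $e_x$ the coordinate vectors, the embedded rows of $x$ are described by
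$$y_x=Y_1(x),\quad y_x'=Y_2(x),\quad \xi_x=\sqrt NU^\top T_1^\top e_x,\quad \eta_x=\sqrt NV^\top T_2^\top e_x .$$

Let $\mathcal S$ be the span of $e$, $(e_s)_{s\in S}$, $Y_1$ and $Y_2$. Apply Gram–Schmidt in this order and drop the first vector. This gives a matrix $F$ with $m=K+2$ columns. Put
$$Q=\sqrt NF^\top[U,V],\qquad \Xi=Q^\top Q-mI=\begin{pmatrix}\Xi_{11}&\Sigma\\ \Sigma^\top&\Xi_{22}\end{pmatrix},$$
$$\Sigma^*=a\Sigma+bJ_1\Sigma J_2,\qquad \Omega_*=I+\frac1N\begin{pmatrix}-\Xi_{11}&\Sigma^*\\ \Sigma^{*\top}&-\Xi_{22}\end{pmatrix}.$$

Let $\mathcal A$ be generated by $Q$, by $\theta_1,\theta_2$, by the eigenvalues of $H_1,H_2$, and by the Gram matrix of the vectors spanning $\mathcal S$. Each $T_k$ preserves $\mathcal S$ and fixes $\mathcal S^\perp$ pointwise, so the seed rows are $\mathcal A$-measurable. A seed-trained score is therefore an $\mathcal A$-measurable function of $(y_x,\xi_x)$ and $(y'_v,\eta_v)$.

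**Proposition 1.** *Suppose that $d\le K\le n^{1-\epsilon}$ and $t_n=O(1)$, and fix $g$. Given $\mathcal A$, the vectors $(y_x,y'_x,\xi_x,\eta_x)$ of any $g$ non-seed vertices are within total variation distance $o_p(1)$ of independent copies of a centred Gaussian vector. In this vector, $(y,y')$ is a standard pair with correlation $\rho$, and $(\xi,\eta)$ is independent of it with covariance $\Omega_*$.*

The two eigenspaces have squared overlap of order $d^2/n$, and the seeds reveal a fraction of order $K/n$ of it. The product of these two quantities is $t_n$.

## 4 Conclusion

For correlated Gaussian weighted graphs with one block and $d\le K\le n^{1-\epsilon}$, the seeded spectral algorithm is consistent exactly when $Kd^2\gg n^2$. Other seed-trained scores change the constants in its error, but neither they nor any choice of penalty removes this requirement.

Our proofs use the rotation invariance of Gaussian noise, and we make no claim for Bernoulli edges. The lower bound does not cover procedures that learn the alignment from the non-seed rows, such as point set registration. Nor does it cover procedures that return to the edges themselves, such as the reranking step of Zheng et al. It shows that some step outside the seed-trained class is necessary for consistency when $d\le K=O(n^{2/3})$.

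## A Proof of Proposition 1

We write $\|\cdot\|$ for the operator norm. Matrix error terms are measured in this norm unless stated otherwise, and $C$ denotes constants. We use standard norm bounds for Gaussian matrices, the Marchenko–Pastur law and the Hanson–Wright inequality, together with the following three results.

**(F1)** (Benaych-Georges and Knowles, 2016, Theorems 2.6, 2.8 and 2.9.) Let $H$ be a normalized GOE matrix, let $m_{sc}$ be the Stieltjes transform of the semicircle law, and fix $\omega>0$. With high probability,
$$|N^{-1}\operatorname{tr}(H-z)^{-1}-m_{sc}(z)|\le N^{\omega}/(N\operatorname{Im}z)$$
for $|z|\le10$ and $\operatorname{Im}z\ge N^{\omega-1}$. Moreover, the number of eigenvalues in every interval is within $N^\omega$ of the semicircle prediction, and $\|H\|\le2+N^{\omega-2/3}$.

**(F2)** (Eaton, 1989, Chapter 7; Jiang and Ma, 2019.) A $j\times l$ corner $X$ of a Haar orthogonal $N\times N$ matrix, with $j+l\le N$, has density proportional to $\det(I-X^\top X)^{(N-j-l-1)/2}$ on $\{\|X\|<1\}$. If $jl=o(N)$, then $\sqrt NX$ is within total variation distance $o(1)$ of a standard Gaussian matrix.

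**(F3)** (The Bakry–Émery criterion; Anderson et al., 2010, Section 4.4.) Consider a product of groups $SO(q_i)$ with $q_i\asymp d\to\infty$, in the Frobenius metric. Suppose that the second derivative of $\Psi$ along unit-speed geodesics is $o(d)$. Then, under the law with density proportional to $e^\Psi$, every Lipschitz $f$ satisfies
$$\operatorname{Var}f\le C\operatorname{Lip}(f)^2/d,\qquad \log\mathbb Ee^{f-\mathbb Ef}\le C\operatorname{Lip}(f)^2/d .$$

**Notation.** Write $H_k=O_k\Lambda_kO_k^\top$, with the retained eigenvalues first and the positive ones before the negative ones. Let $O=O_1^\top O_2$. Its leading $q\times q$ corner is $M=U^\top V$. We divide $M$ and $\Sigma$ into blocks $M_{ij}$ and $\Sigma_{ij}$ according to the signs $i,j\in\{\pm1\}$. Put
$$\Delta=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad \Omega=I+\Delta,\qquad \Omega'=I+\frac{N\Delta-\Xi}{N-m},$$
and let $\delta=(d/N)^{2/3}$ and $\varepsilon_n=\sqrt{K/n}$.

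By rotation invariance, $O_1$ is Haar distributed and independent of $(\Lambda_1,\Lambda_2,O)$. Hence, given $\mathcal B=\sigma(\theta_k,Y_k,\Lambda_k,O,Q)$,
$$\sqrt N\,\Pi_{\mathcal S^\perp}[U,V]=\sqrt{N-m}\;E\,\Omega'^{1/2}.\tag{A.1}$$
Here $\Pi$ denotes orthogonal projection, and $E$ is a uniformly distributed orthonormal frame in $\mathcal S^\perp$.

For a non-seed vertex $x$, let $\tilde e_x=\Pi_{\mathcal S^\perp}e_x$, $\xi_x^\circ=\sqrt NU^\top\tilde e_x$ and $\eta_x^\circ=\sqrt NV^\top\tilde e_x$. The vector $e_x-\tilde e_x$ is the projection of $e_x$ onto the span of $e,Y_1,Y_2$ restricted to the non-seed coordinates. Its squared length is therefore $O(\log n/n)$, and it is independent of $(U,V)$. With high probability, uniformly in $x$ and $v$,
$$\langle\tilde e_x,\tilde e_v\rangle=1_{x=v}+O(\log n/n),\qquad |\xi_x-\xi^\circ_x|+|\eta_x-\eta_x^\circ|=O(\sqrt{d/n}\,\log n).\tag{A.2}$$
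The two differences in (A.2) are $\mathcal B$-measurable.

Finally, let $\mathbb G$ be the group of pairs $R=(R_1,R_2)$ in which $R_k$ acts by one rotation on the positive retained coordinates of $H_k$ and by another on the negative ones. Thus $\mathbb G$ is a product of four special orthogonal groups. Draw an independent Haar element $R$, and set $O_0=R_1OR_2^\top$. Let
$$\mathcal C=\sigma(\theta_k,Y_k,\Lambda_k,O_0,Q).$$
Given $\mathcal C$, we have $M=R_1^\top M_0R_2$ with $M_0$ fixed.

We now prove the proposition from Lemmas 2–4 below. Write $\mathcal N(\Gamma)$ for the law of $g$ independent $N(0,\Gamma)$ rows. Two such laws with covariances $I+o(1)$ are $o(1)$ apart in total variation if the covariances differ by $o(1)$ in Frobenius norm.

*The case $d<n^{0.49}$.* Here $M$ is a submatrix of the overlap matrix for dimension $\lceil n^{0.49}\rceil$, so $\|M\|_F=o_p(1)$ by Lemma 2. We can write $Q=X\Omega^{1/2}$, where $X$ is $\sqrt N$ times a Haar corner. The entries of $X^\top X-mI$ have second moment $O(K)$, so $\|\Xi\|_F/N=o_p(1)$. Both $\Omega'$ and $\Omega_*$ are thus $I+o_p(1)$ in Frobenius norm. By (A.1), (A.2) and (F2), the rows $(\xi_x,\eta_x)$, given $\mathcal B$, are within $o_p(1)$ of $\mathcal N(\Omega_*)$.

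*The case $d\ge n^{0.49}$.* Lemmas 2 and 3 give $\Omega'=I+o_p(1)$. As before, the rows given $\mathcal B$ are within $o_p(1)$ of $\mathcal N(\Omega')$. Given $\mathcal C$, they are therefore within $o_p(1)$ of the mixture $\mathbb E_{\mathcal C}\mathcal N(\Omega')$.

Put $\bar\Omega=\mathbb E_{\mathcal C}\Omega'$ and $\tilde\Delta=\bar\Omega^{-1/2}(\Omega'-\bar\Omega)\bar\Omega^{-1/2}$. Let superscripts $(1),(2)$ denote conditionally independent copies. A Gaussian integral gives
$$1+\chi^2\big(\mathbb E_{\mathcal C}\mathcal N(\Omega')\,\big\|\,\mathcal N(\bar\Omega)\big)=\mathbb E_{\mathcal C}\det(I-\tilde\Delta^{(1)}\tilde\Delta^{(2)})^{-g/2}.$$
We have $\|\tilde\Delta\|\le C\sqrt{d/n}$ and $d^3/n^2\le t_n=O(1)$. Hence
$$-\log\det(I-\tilde\Delta^{(1)}\tilde\Delta^{(2)})=\operatorname{tr}(\tilde\Delta^{(1)}\tilde\Delta^{(2)})+\tfrac12\operatorname{tr}\big[(\tilde\Delta^{(1)}\tilde\Delta^{(2)})^2\big]+o(1).$$

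Fix the second copy. The first term has mean zero, and its Lipschitz constant in $R$ is $O(d^{3/2}/n)$. By Lemma 4, its exponential moments of any fixed order are $\exp(O(d^2/n^2))=1+o(1)$.

The second term is bounded by $Cd^3/n^2=O(1)$. Lemma 4 gives $\|\tilde\Delta-\Delta\|_F=o(d/\sqrt n)$, so this term equals
$$\operatorname{tr}\big[(M^{(1)}M^{(2)\top})^2\big]+o(1).$$
As a function of the first copy, this trace has Haar mean $O(d^2/n^2)$ and Lipschitz constant $O(d^{5/2}/n^2)$. By Lemma 4 it tends to zero in probability. The $\chi^2$ divergence therefore tends to zero. Lemma 4 also gives $\|\bar\Omega-\Omega_*\|_F=o(1)$, so the mixture is within $o_p(1)$ of $\mathcal N(\Omega_*)$.

In both cases we conditioned on all of $Y_1,Y_2$ and obtained an $\mathcal A$-measurable law. It remains to treat $(y_x,y'_x)$ given $\mathcal A$. Restrict $Y_1,Y_2$ to the non-seed coordinates and subtract their means, which are $o_p(1)$. Given $\mathcal A$, the resulting pair is uniformly rotated in a space of dimension $n-K-1$. Its Gram matrix divided by $n$ tends to $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. Another use of (F2) completes the proof. $\square$

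**Lemma 1.** *If a sequence of events has vanishing probability for $(\tilde A_1,\tilde A_2)$, then it has vanishing probability for $(A_1,A_2)$.*

*Proof.* Drop the index $k$ and write $Z=\sqrt NH$. We work on the event $|\theta-pn|\le\log n$, $|Y|\le3\sqrt n$, $\|Z\|\le3\sqrt n$. Let $\theta'$ be the top eigenvalue of $A$, with eigenvector $e+r$, where $r\perp e$. Let $T$ be the plane rotation taking $e$ to the direction of $e+r$. Write $T^\top AT=\theta'\oplus Z'$ and $Y'=\theta'r$, and let $A'$ be the matrix with blocks $\theta',Y',Z'$.

Then $A$ is obtained from $A'$ by the same map that produces $\tilde A$ from $A$. It suffices to show that the law of $(A'_1,A'_2)$ is contiguous to that of $(A_1,A_2)$.

The eigenvalue equations are $\theta'=\theta+Y^\top r$ and $\theta'r=Y+Zr$. They give $r=Y/\theta+O(1/n)$. Also
$$Z'=(I+rr^\top)^{-1/2}(Z-rY^\top-Yr^\top+\theta rr^\top)(I+rr^\top)^{-1/2}.$$
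Consequently
$$\theta'=\theta+O(1),\qquad Y'=Y+ZY/\theta+O(n^{-1/2}),\qquad Z'=Z-YY^\top/\theta+O(n^{-1/2}),$$
with the last error in nuclear norm. In particular $\|A'-A\|_F=O(1)$.

The joint log-density is quadratic. Its values at $(A_1,A_2)$ and $(A_1',A_2')$ differ by $O_p(1)$ plus multiples of $Y_k^\top Z_lY_l/\theta_l$ and $Y_l^\top Z_kY_l/\theta_l$. Given the $Y$'s and $\theta$'s, these are centred Gaussian variables with bounded variance.

The Jacobian for splitting off one eigenpair is $\det(\theta'-Z')$ times the surface element $(1+|r|^2)^{-n/2}dr$. Since $dY'=\theta'^N dr$, we obtain
$$dA=\det(I-Z'/\theta')\,(1+|r|^2)^{-n/2}\,dA'.$$
This factor is $e^{O_p(1)}$, because $\operatorname{tr}Z'=O_p(\sqrt n)$ and $\operatorname{tr}Z'^2=O(n^2)$. The log-likelihood ratio is therefore tight under the law of $(A_1',A_2')$, which proves contiguity. $\square$

**Lemma 2.** *Let $n^{0.49}\le d\le n^{1-\epsilon}$, and put*
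$$\kappa_{ij}=\frac{1+ij\rho}{(1-ij\rho)^3}=1+a+ijb .$$
*The following hold with high probability.*

1. *Each $H_k$ has $(1/2+o(1))d$ retained eigenvalues of each sign, all within $C\delta$ of $\pm2$.*
2. $\|U^\top H_2U-2\rho J_1\|+\|V^\top H_1V-2\rho J_2\|\le C\delta^{3/4}$.
3. $\|M\|\le C\sqrt{d/n}$ *and* $\|M_{ij}\|_F^2=(\kappa_{ij}+o(1))\,d^2/(4n)$.

*Proof.* Part 1 follows from (F1). Write $H_1=\rho H_2+\tau G$, where $G$ is a GOE matrix independent of $H_2$. Then $\|V^\top GV\|\le3\sqrt{d/N}=3\delta^{3/4}$. This and the symmetric argument give part 2.

For part 3, let $V'$ consist of $l$ columns of $V$, with sign matrix $J'$, and put $l'=l+\sqrt d$. Fix $\zeta$ in the upper half-plane and let $z=2+\delta\zeta$. Let $\tilde H$ be the compression of $H_1$ to the orthogonal complement of $V'$, and let $\Gamma$ be the off-diagonal block of $G$. Given $H_2$, the matrix $\Gamma$ has independent $N(0,1/N)$ entries and is independent of $\tilde H$. Schur's formula gives
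$$V'^\top(H_1-z)^{-1}V'=\big(V'^\top H_1V'-z-\tau^2\Gamma^\top(\tilde H-z)^{-1}\Gamma\big)^{-1}.$$

We have $m_{sc}(z)=-1+\sqrt{\delta\zeta}+O(\delta)$ and $d/(N\delta)=\sqrt\delta$. By (F1) and interlacing,
$$\tilde m:=N^{-1}\operatorname{tr}(\tilde H-z)^{-1}=m_{sc}(z)+O(\sqrt\delta\,l'/d).$$
Hence $\|(\tilde H-z)^{-1}\|_F^2=N\operatorname{Im}\tilde m/\operatorname{Im}z=O(N/\sqrt\delta)$. The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^l$ now give
$$\Gamma^\top(\tilde H-z)^{-1}\Gamma=\tilde mI+O\big(\sqrt{\delta l'/d}\big),$$
except with probability $e^{-l'}$. Since $2\rho J'-2+\tau^2=-(I-\rho J')^2$, it follows that
$$\operatorname{Im}V'^\top(H_1-z)^{-1}V'=\tau^2(I-\rho J')^{-4}\operatorname{Im}\sqrt{\delta\zeta}+O\big(\sqrt{\delta l'/d}+\delta^{3/4}\big).\tag{A.3}$$

Take $V'=V$ and $\zeta=\sqrt{-1}$. The projection onto the positive retained eigenvectors of $H_1$ is at most $C\delta\operatorname{Im}(H_1-z)^{-1}$. So (A.3) bounds the squared norm of the positive row block of $M$ by $C\delta^{3/2}=Cd/N$.

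Next apply (A.3) with $l=1$ to every column of $V$ of sign $j$. Average the spectral measures of $H_1$ at these columns, centre at 2, rescale lengths by $\delta$, and divide masses by $\delta^{3/2}$. The Poisson integral of the resulting measure converges to $\kappa_{1j}\operatorname{Im}\sqrt\zeta$. The measure therefore converges vaguely, in probability, to $\kappa_{1j}\pi^{-1}\sqrt{-x}\,1_{x<0}\,dx$.

By (F1), the rescaled positive retained eigenvalues fill a bounded interval to which $\pi^{-1}\sqrt{-x}\,1_{x<0}\,dx$ gives mass $1/2+o(1)$. This proves the formula for $\|M_{1j}\|_F^2$. For the negative row block, replace $(H_1,\rho)$ by $(-H_1,-\rho)$. $\square$

**Lemma 3.** *Let $n^{0.49}\le d\le K\le n^{1-\epsilon}$. There is an $m\times2q$ standard Gaussian matrix $G=[G_1,G_2]$, independent of the eigenvalues, such that with high probability*
$$\Xi=G^\top G-mI+O(\varepsilon_n\sqrt{Kd}).$$
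*In particular $\|\Xi\|\le C\sqrt{Kd}$ and $\|\Sigma_{ij}\|_F^2=(1/4+o(1))Kd^2$.*

*Proof.* Represent the Haar corner through an $N\times2q$ Gaussian matrix $\tilde G$ whose first $m$ rows are $G$. Then
$$Q=G(\tilde G^\top\tilde G/N)^{-1/2}\Omega^{1/2}=G\big(I+O(\sqrt{d/n})\big).$$
Since $\|G\|^2\le CK$, the error in $Q^\top Q$ is $O(K\sqrt{d/n})=O(\varepsilon_n\sqrt{Kd})$. The remaining claims are standard for $G$. $\square$

**Lemma 4.** *Let $n^{0.49}\le d\le K\le n^{1-\epsilon}$. With high probability, the law of $R$ given $\mathcal C$ satisfies the two inequalities in (F3), and*
$$|\mathbb E_{\mathcal C}f-\mathbb E_{\rm Haar}f|=o(\sqrt d)\operatorname{Lip}(f)$$
*uniformly over Lipschitz $f$. Moreover,*
$$\|\mathbb E_{\mathcal C}M-(\Sigma+\Sigma^*)/N\|_F=o(\sqrt{t_n}),\qquad \|\mathbb E_{\mathcal C}\Omega'-\Omega_*\|_F=o(\sqrt{t_n}).$$

*Proof.* We first identify the conditional law, then compare it with Haar measure, and finally compute its mean.

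*The law before observing $Q$.* Given the eigenvalues, $O$ has density proportional to
$$\exp\Big\{\frac{N\rho}{2\tau^2}\operatorname{tr}(\Lambda_1O\Lambda_2O^\top)\Big\}.$$
Write $\Lambda_k=\bar\Lambda_k+L_k$, where $\bar\Lambda_k$ replaces the retained eigenvalues by $\pm2$. Then $\bar\Lambda_k$ commutes with $R_k$, and $\|L_k\|\le C\delta$. Given also $O_0$, the density of $R$ is proportional to $e^\Psi$, where
$$\Psi=\frac{N\rho}{2\tau^2}\Big[\operatorname{tr}(L_1R_1^\top B_1R_1)+\operatorname{tr}(L_2R_2^\top B_2R_2)+\operatorname{tr}(L_1ML_2M^\top)\Big].$$
Here $B_1$ is the leading corner of $O_0\bar\Lambda_2O_0^\top$ minus $2\rho J_1$, and $B_2$ is defined symmetrically. Lemma 2 gives $\|B_k\|\le C\delta^{3/4}$.

Note that $N\delta^{7/4}=d\delta^{1/4}$. The gradient of $\Psi$ is a sum of commutators of the displayed factors. Its operator norm and its Lipschitz constant are therefore $O(d\delta^{1/4})$, and so is the second derivative of $\Psi$ along unit-speed geodesics.

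Denote expectation under this law by $\mathbb E_0$. Changing the signs of two columns in one block of $R_1$ preserves $\Psi$. Averaging over such changes gives $\mathbb E_0M=0$.

*The likelihood of $Q$.* By (F2), the likelihood is proportional to
$$(\det\Omega)^{-m/2}\det(I-\Omega^{-1}Q^\top Q/N)^{N'/2},\qquad N'=N-m-2q-1 .$$
The spectrum of $\Omega$ does not depend on $R$. Up to a constant, the log-likelihood is thus
$$\ell=\tfrac{N'}2\big[\log\det(\Gamma-\Xi/N)-\log\det\Gamma\big],\qquad \Gamma=(1-m/N)I+\Delta .$$
Its gradient with respect to $\Delta$ is
$$\tfrac{N'}{2N}\,\Gamma^{-1}\Xi\,(\Gamma-\Xi/N)^{-1}=\tfrac12\Xi+O(\varepsilon_n\sqrt{Kd}),\tag{A.4}$$
and this gradient is $O(\sqrt{Kd})$-Lipschitz in Frobenius norm.

Along a unit-speed geodesic in $\mathbb G$, both $\|\dot\Delta\|_F$ and $\|\ddot\Delta\|_*$ are $O(\sqrt{d/n})$. It follows that $\operatorname{Lip}(\ell)=O(d^{3/2}\varepsilon_n)$, and that the second derivative of $\ell$ is $O(d\varepsilon_n)$.

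*Comparison of means.* The law given $\mathcal C$ has density proportional to $e^{\Psi+\ell}$. By the preceding bounds, (F3) applies to $s\Psi$ and to $\Psi+s\ell$ for all $s\in[0,1]$. The derivative in $s$ of the mean of $f$ is a covariance, which (F3) bounds. Integrating gives
$$|\mathbb E_0f-\mathbb E_{\rm Haar}f|\le C\delta^{1/4}\sqrt d\operatorname{Lip}(f),\qquad |\mathbb E_{\mathcal C}f-\mathbb E_0f|\le C\varepsilon_n\sqrt d\operatorname{Lip}(f).\tag{A.5}$$
By duality, (A.5) also holds for matrix-valued $f$ in Frobenius norm. This proves the first assertion.

*The mean of $M$.* Fix a sign $i$. Let $M_i$ and $\Sigma_i$ be the corresponding row blocks, which have $q_i$ rows. Let $A$ range over an orthonormal basis of the antisymmetric $q_i\times q_i$ matrices, so that $\sum A^2=-\frac{q_i-1}2I$. Let $\partial_A$ be the derivative along the flow on $\mathbb G$ that sends $M_i$ to $e^{sA}M_i$, and put $\nabla f=\sum(\partial_Af)A$.

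Integrating $\sum\partial_A(AM_i)$ by parts gives
$$\tfrac{q_i-1}2\,\mathbb E_{\mathcal C}M_i=\mathbb E_{\mathcal C}[(\nabla\Psi)M_i]+\mathbb E_{\mathcal C}[(\nabla\ell)M_i].\tag{A.6}$$
The same identity under $\mathbb E_0$ shows that $\mathbb E_0[(\nabla\Psi)M_i]=0$. The map $R\mapsto(\nabla\Psi)M_i$ has Lipschitz constant $O(d\delta^{1/4}\sqrt{d/n})$. By (A.5), the first term on the right of (A.6) has Frobenius norm $O(\delta^{1/4}d\sqrt{t_n})$.

By (A.4),
$$\nabla\ell=\tfrac12(\Sigma_iM_i^\top-M_i\Sigma_i^\top)+O(\varepsilon_n\sqrt{Kd}\sqrt{d/n}).$$
The error contributes $o(d\sqrt{t_n})$ in Frobenius norm to (A.6). In the remaining quadratic terms, (A.5) allows us to replace $\mathbb E_{\mathcal C}$ by $\mathbb E_{\rm Haar}$ with an error of the same order. Hence, in Frobenius norm,
$$(q_i-1)\mathbb E_{\mathcal C}M_i=\Sigma_i\,\mathbb E_{\rm Haar}[M_i^\top M_i]-\mathbb E_{\rm Haar}[M_i\Sigma_i^\top M_i]+o(d\sqrt{t_n}).$$

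Under Haar measure the entries of $M$ are uncorrelated. By Lemma 2, those in block $(i,j)$ have variance $(\kappa_{ij}+o(1))/N$. The second expectation therefore has Frobenius norm $O(\|\Sigma\|_F/N)=O(\sqrt{t_n})$, which is negligible. The first gives
$$\mathbb E_{\mathcal C}M_{ij}=\kappa_{ij}\Sigma_{ij}/N+o(\sqrt{t_n}).$$
This is the stated formula for $M$. The formula for $\Omega'$ follows because $\|\Xi\|_F/N=O(\sqrt{t_n})$ and $m/N\to0$. $\square$

## B Proof of Theorem 1

We start with a consequence of Proposition 1. Let $h$ be a bounded $\mathcal A$-measurable function of the rows of $g$ vertices. Let $\bar h$ be its average over all tuples of distinct non-seed vertices, and let $h_0$ be its mean in the Gaussian model of the proposition. All but a fraction $O(1/n)$ of pairs of tuples are disjoint. Applying the proposition to $2g$ vertices therefore gives $\mathbb E(\bar h-h_0)^2\to0$.

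In the Gaussian model, let
$$\Gamma=\Omega_{*,11}^{-1/2}(\Sigma^*/N)\,\Omega_{*,22}^{-1/2}$$
be the whitened cross-covariance. Lemma 3 gives $\|\Gamma\|\to0$ and $\|\Gamma\|_F^2\to\mu^2:=(a^2+b^2)t$ in probability. For $d<n^{0.49}$ the same holds, with $t=0$, by the first case in Appendix A.

**Part 1.** The MNR is the average over $x\ne v$ of
$$1\{\phi(x,v)>\phi(x,x)\}+\tfrac121\{\phi(x,v)=\phi(x,x)\}.$$
In the Gaussian model, the mean of this quantity is the error probability of a rule that decides which of two candidates belongs to the query. The best rule compares the candidates' likelihood ratios against independence.

Pass to the singular bases of $\Gamma$. The log-likelihood ratio of the whitened pair $(\xi,\eta)$ is a sum over independent coordinate pairs, and it equals $\xi^\top\Gamma\eta-\mu^2/2+o_p(1)$. For the true candidate and an independent candidate, the bilinear terms converge jointly in law to $\mu^2+\mu z_1$ and $\mu z_0$. The pair $(y,y')$ contributes $-(y-\rho y')^2/(2\tau^2)$, up to a function of $y$. The optimal error therefore tends to $\mathcal E(\mu)$, which proves the lower bound.

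To attain it, let $w_k$ be the leading eigenvectors and put
$$\hat y_x=\theta_1(w_1(x)-n^{-1/2}),\qquad \hat y'_v=\theta_2(w_2(v)-n^{-1/2}),\qquad \hat\Sigma=\sum_{s\in S}\xi_s\eta_s^\top .$$
The score
$$\phi(x,v)=\frac1N\,\xi_x^\top\big(a\hat\Sigma+bJ_1\hat\Sigma J_2\big)\eta_v-\frac{(\hat y_x-\rho\hat y_v')^2}{2(1-\rho^2)}\tag{B.1}$$
is seed-trained. We have $\hat y_x=y_x+o_p(1)$ and $\hat y_v'=y_v'+o_p(1)$. With $\Pi_S$ the projection onto the seed coordinates,
$$\hat\Sigma-\Sigma=NU^\top(T_1^\top\Pi_ST_2-\Pi_{\mathcal S})V.\tag{B.2}$$
The middle factor has rank at most 7 and norm at most 2, and it is independent of $(U,V)$. So $\|\hat\Sigma-\Sigma\|_F/N=O_p(d/n)=o_p(1)$. Thus (B.1) agrees with the optimal rule up to $o_p(1)$ and terms that do not depend on the candidate. The limiting comparison has no ties, so the bound is attained.

**Part 2.** Call a tuple $(x_1,\dots,x_g)$ *monotone* if the identity is the unique permutation $\pi$ maximizing $\sum_i\phi(x_i,x_{\pi(i)})$. This property does not involve offsets.

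If the query rows and the candidate rows were independent samples, exchangeability would bound its probability by $1/g!$. In the Gaussian model, the likelihood ratio of one pair against independence has second moment
$$\tau^{-2}\det(I-\Gamma\Gamma^\top)^{-1}\le\chi:=2\tau^{-2}e^{\mu^2}$$
with high probability. By Cauchy–Schwarz and the remark at the start of this appendix, the fraction of monotone tuples is at most
$$(\chi^g/g!)^{1/2}+o_p(1)\le(e\chi/g)^{g/2}+o_p(1).\tag{B.3}$$

Put $n'=n-K$. Suppose that, for some $\beta$, at least $\vartheta n'$ queries satisfy (2). Join two such queries if one belongs to the set in (2) for the other. This graph has average degree at most $2un'$, so at least $\vartheta n'/2$ of its vertices have degree at most $4un'$.

Take $g=\lfloor\vartheta/(16u)\rfloor$. Among these vertices we can choose $g$ pairwise nonadjacent ones in sequence, with at least $\vartheta n'/5$ options at each step. In such a tuple, every query strictly prefers its own match once the offsets are added. The offsets cancel in a sum over a permutation, so the tuple is monotone. At least a fraction $(\vartheta/5)^g$ of all tuples are therefore monotone.

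Now let $\vartheta=Cu^{1/3}$, with $C$ large in terms of $\chi$. Then $g\ge1$ and $\vartheta^2g>25e\chi$. This contradicts (B.3) with high probability. $\square$

## C Proof of Theorem 2

All estimates in this appendix hold with high probability. Let $\nu=2/\sqrt N$, and let $D_k=I+O(\delta)$ be the diagonal matrix of the values $|\lambda_j(H_k)/2|^{1/2}$ for the retained eigenvalues. Uniformly in $x$,
$$(\hat X_1)_x=\big(\sqrt p+O(n^{-1/2}\log n),\ \sqrt\nu D_1\xi_x\big),$$
and similarly for $\hat X_2$. Let $W'$ be the lower right $q\times q$ block of $W$, and put $B=D_1W'D_2$. This matrix is $\mathcal A$-measurable.

**The Procrustes matrix.** By (B.2), the matrix $\nu^{-1}(\hat X_1)_S^\top(\hat X_2)_S$ differs from $\Sigma_1=0\oplus D_1\Sigma D_2$ by a matrix of rank at most 9. Let $\Pi$ project onto the kernel of this difference. Procrustes optimality makes $W^\top(\hat X_1)_S^\top(\hat X_2)_S$ positive semidefinite. Hence $\Pi W^\top\Sigma_1\Pi$ is positive semidefinite, and its trace equals its nuclear norm. Therefore
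$$\langle W,\Sigma_1\rangle\ge\|\Sigma_1\|_*-36\|\Sigma_1\|.$$

Let $\Sigma_0=G_1^\top G_2$, with $G$ as in Lemma 3. Since $D_1\Sigma D_2=\Sigma_0+o(\sqrt{Kd})$, we obtain
$$\langle W',\Sigma_0\rangle\ge\|\Sigma_0\|_*-o(d\sqrt{Kd}).$$
Write $\Sigma_0=P_1\operatorname{diag}(\sigma_i)P_2^\top$ and $W_0=P_1P_2^\top$, and let $\omega_i\le1$ be the diagonal entries of $P_1^\top W'P_2$. Then
$$\sum_i\sigma_i(1-\omega_i)=o(d\sqrt{Kd}),\qquad \|W'-W_0\|_F^2\le2\sum_i(1-\omega_i).$$

The matrix $\Sigma_0$ is a square Gaussian matrix times $(G_2^\top G_2)^{1/2}$. By the Marchenko–Pastur law for both factors, the limiting fraction of the $\sigma_i$ below $u\sqrt{Kd}$ tends to zero with $u$. It follows that $\|B-W_0\|_F=o(\sqrt d)$. In particular $\|B\|_F^2\sim d$, and we also have $\|B\|\le1+o(1)$.

We may take $P_1,P_2$ to be independent Haar matrices. Then $\langle W_0,J_1\Sigma_0J_2\rangle$ has conditional mean
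$$q^{-2}\operatorname{tr}J_1\operatorname{tr}J_2\,\|\Sigma_0\|_*=o(\|\Sigma_0\|_*),$$
and by (F3) its fluctuations are $O_p(\sqrt{Kd})$. The Gaussian Poincaré inequality gives $\|\Sigma_0\|_*\sim\sqrt{\gamma_n}\,d\sqrt{Kd}$. Thus $\langle B,\Sigma^*\rangle\sim a\sqrt{\gamma_n}\,d\sqrt{Kd}$.

Lemma 4 now gives the conditional mean of $\mu':=d^{-1/2}\langle B,\Omega'_{12}\rangle$, and bounds its conditional variance by $O(1/n)$. We conclude that
$$\mu'=(1+o_p(1))\mu_n+o_p(1).\tag{C.1}$$

**The scores.** Condition on $\mathcal B$, and put
$$z_{xv}=d^{-1/2}\,\xi_x^{\circ\top}B\,\eta_v^\circ .$$
By (A.1), (A.2) and (F2), any two rows $(\xi^\circ_x,\eta^\circ_x)$ are within $o(1)$ in total variation of independent $N(0,\Omega')$ vectors. The quadratic form $z_{xx}$ has operator norm $O(d^{-1/2})$, and under that Gaussian law its variance is $1+o(1)$. So the variables $z_{xx}-\mu'$ are asymptotically standard normal and pairwise independent.

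Fix $x$ and condition also on its row. Then $z_{xv}=\langle\tilde e_v,h\rangle$, where
$$h=\sqrt{N/d}\;\Pi_{\mathcal S^\perp}VB^\top\xi_x^\circ,\qquad |h|^2=(1+o_p(1))n .$$
By (A.2), the component of $h$ along $\tilde e_x$ contributes $o(1)$ to $z_{xv}$ for $v\ne x$. The remaining component has a uniformly distributed direction in $(\mathcal S+\mathbb Re_x)^\perp$. This direction is that of a Gaussian vector on the other non-seed coordinates, with three directions projected out. We can therefore find independent standard normal variables $g_v$ such that
$$z_{xv}=(1+o_p(1))g_v+o_p(1)\quad\text{uniformly in }v\ne x.\tag{C.2}$$

Concentration on the sphere and a union bound also give
$$\max_{x\ne v}|z_{xv}|\le\log n,\qquad \max_x|z_{xx}-\mu'|\le\log n .$$
Finally, $\sum_{x\notin S}\tilde e_x=0$, so every row and column of $(z_{xv})$ sums to zero.

**The quadratic program.** We expand $c_{xv}^2$. Uniformly in the vertices, $|D_1\xi_x|^2=\operatorname{tr}D_1^2+O(\sqrt d\log n)$, and similarly for $\eta_v$.

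The terms coupling the first column to the others are $\sqrt\nu$ times linear forms in $\xi_x$ or $\eta_v$ with bounded $\mathcal B$-measurable coefficients, up to smaller errors. They are therefore $O(\sqrt\nu\log n)$. This is $o(\nu\sqrt d)$, because $d\ge n^{1/2+\epsilon}$. The term involving only the first columns is constant up to $O(n^{-1/2}\log n)$.

Using (A.2) for the remaining inner product, we get
$$c_{xv}^2=\bar c^{\,2}+\nu\sqrt d\,\big(f_x+f'_v-2z_{xv}+o(1)\big)$$
uniformly, where $\bar c^{\,2}\asymp\nu d$ and $f_x,f'_v=O(\log n)$.

Let $\tilde c$ be the matrix $(c_{xv})$ with its row and column means removed, and let $\varsigma=\nu\sqrt d/\bar c\asymp n^{-1/4}$. A diagonal entry changes these means by $O(\bar c/n)=o(\varsigma)$. Expanding the square root gives
$$\tilde c_{xv}=-\varsigma\,(z_{xv}+o(1))\quad(x\ne v),\qquad \tilde c_{xx}\le-\varsigma\,(z_{xx}+o(1)).\tag{C.3}$$
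The inequality follows from concavity, and it is an equality whenever $|z_{xx}|\le\log^2n$.

Without the nonnegativity constraints, the quadratic program is minimized by
$$\frac n{n-K}-\frac{\tilde c_{xv}}{2\lambda}.$$
This matrix is positive, since $\tilde c_{xv}\le Cn^{-1/4}\log n$ and $\lambda\ge n^{-1/5}$. It is therefore the solution $\hat D$, and the algorithm lists candidates by increasing $\tilde c_{xv}$.

By (C.2) and (C.3), the normalized rank of the true match of $x$ is $\bar\Phi(z_{xx})+o_p(1)$. Averaging over $x$, using pairwise asymptotic independence and (C.1), gives
$$\mathrm{MNR}=\mathbb E\,\bar\Phi(\mu_n+z_0)+o_p(1)=\bar\Phi(\mu_n/\sqrt2)+o_p(1),$$
where $z_0$ is standard normal.

Finally, (C.2) gives $\max_{v\ne x}z_{xv}=(1+o_p(1))\sqrt{2\log n}$, while $z_{xx}=(1+o_p(1))\mu_n+O_p(1)$. The probability that the true match of $x$ is ranked first thus tends to 1 or to 0 under the two stated conditions. Markov's inequality gives the corresponding statement for the fraction of queries. $\square$
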